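# Polynomial-Time EDGAC\* for Projection-Safe Global Cost Functions by Rational Cost Shifts, and the Limits of Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for weighted constraint satisfaction problems (WCSPs) obtain lower bounds from consistency techniques that move costs between cost functions. Lee and Leung (2012) brought these techniques to flow-based projection-safe global cost functions. The strongest consistency for which they give an algorithm is weak EDGAC\*. Their time bound, like the standard one for binary EDAC\*, grows linearly with the cost bound $\top$ and is thus only pseudo-polynomial.

We remove this dependence for all cost functions that can be minimized in polynomial time after unary terms are added. If rational amounts of cost may be shifted simultaneously, the unweakened EDGAC\*, virtual arc consistency and optimal soft arc consistency can be enforced together in polynomial time. Under Lee and Leung's flow conditions, the number of arithmetic operations is bounded independently of the costs and of $\top$. With integer projections and extensions applied one at a time, we enforce in polynomial time all of weak EDGAC\* except the directional condition on functions of arity three or more. This gives a polynomial algorithm for EDAC\*. The exception is necessary. For Boolean variables, arity three and $\top=2$, reaching FDGAC\* can take exponentially many projections and extensions, and finding a simultaneous integer shift that achieves it is PLS-hard. In particular, the published guarantees for FDGAC\* and weak EDGAC\* do not hold as stated.

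## 1. Introduction

A weighted constraint satisfaction problem (WCSP) asks for an assignment minimizing a sum of cost functions, where a total of $\top$ or more is unacceptable. Branch-and-bound solvers rely on consistency notions such as AC\*, FDAC\* (Larrosa & Schiex, 2003) and EDAC\* (de Givry, Heras, Zytnicki, & Larrosa, 2005). These are enforced by projecting and extending costs.

Lee and Leung (2012) give conditions under which a global cost function keeps its flow representation under these operations. On that basis they present algorithms for GAC\*, FDGAC\* and weak EDGAC\*. Their strongest result (Theorem 14 with Corollary 4) states that weak EDGAC\* is enforced in $O(nd+\top)$ passes of polynomial cost, for $n$ variables and domain size $d$. It leaves three things to be desired. The bound is exponential in the length of $\top$. The consistency has to be weakened to avoid oscillation. Virtual arc consistency (VAC) is left as future work. *We ask how much of EDGAC\* can be enforced in time polynomial in the length of the input.*

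Our first answer is that all of it can, together with VAC and optimal soft arc consistency (OSAC), if rational amounts are shifted simultaneously (Theorem 3). We assume only that each cost function plus unary terms can be minimized in polynomial time.

Our second answer keeps this assumption but uses the usual model, in which integer amounts are moved one at a time. We enforce GAC\* and weak existential consistency on functions of any arity, together with the directional condition on binary functions, in polynomial time (Theorem 4). On binary WCSPs this is weak EDAC\*. The idea is to hold back a few units of lower bound and use them as working capital, which then grows geometrically.

Neither answer gives weak EDGAC\* itself in the usual model, and we prove that no polynomial algorithm does. The table shows the complexity of enforcing FDGAC\* or weak EDGAC\* once ternary functions are allowed.

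| Amounts | Moved one at a time | Shifted simultaneously |
|---|---|---|
| integer | exponential (Theorem 5) | PLS-hard (Theorem 6) |
| rational | exponential (Theorem 5) | polynomial (Theorem 3) |

The lower bounds hold with $\top=2$, so they also contradict the pseudo-polynomial guarantee quoted above.

Section 2 fixes the definitions and Section 3 reviews earlier work. Section 4 presents the two algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background

We recall what we need about WCSPs, global cost functions and linear programming.

### 2.1 Weighted Constraint Satisfaction

A WCSP has variables $x_1,\dots,x_n$, ordered by index, with domains $D(x_i)$ of size at most $d$, and a positive integer $\top$ written in binary. Its cost functions are a constant $W_\varnothing$, unary functions $W_i$, and a collection $\mathcal C^+$ of functions $W_S$ with scopes $|S|\ge2$. Scopes may repeat. We write $m_i$ for the number of functions in $\mathcal C^+$ involving $x_i$, and $m=\sum_i m_i$.

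Costs are non-negative rationals. A function in $\mathcal C^+$ may also take the value $\infty$, on its *forbidden* tuples. A complete assignment is *feasible* if its total cost is below $\top$. A value is *infeasible* if no feasible assignment uses it.

As Lee and Leung do in their flow networks, we move costs with ordinary arithmetic. Truncating the final costs at $\top$ changes neither the zero entries nor the feasible assignments and their costs. We comment below on the *bounded arithmetic*, in which a cost that reaches $\top$ stays there.

**Definition 1** A *shift* $(\delta,z)$ replaces the costs by
$$W'_S(\ell)=W_S(\ell)-\sum_{x_i\in S}\delta_{S,i,\ell[x_i]},\qquad W'_i(v)=W_i(v)+\sum_{S\ni x_i}\delta_{S,i,v}-z_i,\qquad W'_\varnothing=W_\varnothing+\sum_i z_i .$$
It is *valid* if the new costs are non-negative. A *move* is a valid shift with one non-zero entry that is a *projection* ($\delta_{S,i,v}>0$), an *extension* ($\delta_{S,i,v}<0$) or a *unary projection* ($z_i>0$).

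Shifts preserve the cost of every complete assignment. To *enforce* a consistency is to reach it by valid shifts and deletions of infeasible values, or else to report correctly that no assignment is feasible.

**Definition 2** (Lee & Leung, 2012) A WCSP is *NC\** if every variable has a value of zero unary cost and $W_\varnothing+W_i(v)<\top$ for all $i,v$. For $U\subseteq S\setminus\{x_i\}$, a *$U$-support* of $v\in D(x_i)$ in $W_S$ is a tuple $\ell$ with
$$\ell[x_i]=v\quad\text{and}\quad W_S(\ell)+\sum_{x_j\in U}W_j(\ell[x_j])=0 .$$
The support is *simple* if $U=\varnothing$, and *directional* if $U=\{x_j\in S\mid j>i\}$. An NC\* WCSP is *GAC\** (respectively *FDGAC\**) if every value has a simple (respectively directional) support in every function of $\mathcal C^+$ involving its variable.

**Definition 3** (Lee & Leung, 2012) A *cost-providing partition* for $x_i$ splits the variables sharing a scope with $x_i$ into disjoint sets $B_{i,S}\subseteq S\setminus\{x_i\}$, one for each $W_S$ involving $x_i$. An NC\* WCSP is *weak EGAC\** if every $x_i$ has a zero-cost value with a $B_{i,S}$-support in each such $W_S$. It is *EGAC\** if this holds with $S\setminus\{x_i\}$ in place of $B_{i,S}$. It is *(weak) EDGAC\** if it is FDGAC\* and (weak) EGAC\*.

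For binary WCSPs the letter G is dropped. Weak EDAC\* equals EDAC\* when no scope repeats.

**Definition 4** (Cooper et al., 2010) A WCSP is *VAC* if there are non-empty sets $Z_i$ of zero-cost values such that each $v\in Z_i$ has, in each $W_S$ involving $x_i$, a simple support lying in $\prod_{x_j\in S}Z_j$. It is *OSAC* if no valid shift increases $W_\varnothing$.

Given NC\*, VAC implies EGAC\*, which implies weak EGAC\* for all partitions.

### 2.2 Global Cost Functions

We use the tractable projection-safety of Allouche et al. (2016) in the following form, which admits rational terms.

**Definition 5** A cost function $W_S$ is *tractable projection-safe* if its finite costs have polynomial length and, given subdomains and rationals $\delta_{i,v}$, a tuple minimizing $W_S(\ell)-\sum_i\delta_{i,\ell[x_i]}$ over these subdomains can be found, with its cost, in polynomial time.

**Definition 6** (after Lee & Leung, 2012) A cost function $W_S$ satisfies $\mathcal{FB}$ if it is given by a weighted network with integer demands, capacities and flow value, and by edge sets $E_{i,v}$, such that:

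1. every integral flow $f$ has a tuple $\ell_f$ for which $\sum_{a\in E_{i,v}}f_a$ is $1$ if $\ell_f[x_i]=v$ and $0$ otherwise;
2. $W_S(\ell)$ is the least weight of an integral flow with $\ell_f=\ell$, or $\infty$ if there is none.

Subtracting $\delta_{i,v}$ from the weights in $E_{i,v}$ shows that such functions are tractable projection-safe. Lee and Leung verify these conditions for soft variants of ALLDIFFERENT, GCC, SAME and REGULAR. Every table satisfies $\mathcal{FB}$: take flow value one and a parallel edge for each tuple of finite cost.

### 2.3 Linear Programming

**Theorem 1** (Grötschel, Lovász, & Schrijver, 1988) *Let a polyhedron in $\mathbb Q^N$ be defined by inequalities of encoding length at most $L$ each. Suppose an oracle decides whether a point lies in it and returns a violated inequality if not. Then a linear objective can be optimized over it in oracle time polynomial in $N$, $L$ and the length of the objective.*

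**Theorem 2** (Tardos, 1986) *The program $\max\{cx\mid Ax\le b\}$ can be solved with a number of arithmetic operations polynomial in the encoding length of $A$ alone, on numbers of polynomial length.*

## 3. Related Work

De Givry et al. (2005) enforce EDAC\* on $e$ binary functions in time $O(ed^2\max\{nd,\top\})$. We know of no earlier bound polynomial in $\log\top$ for integer costs. Sanchez, de Givry, and Schiex (2008) define a ternary variant that also moves costs between ternary and binary functions. Our lower bounds do not address such moves.

Later work enlarges the class of usable global cost functions through linear programs (Lee, Leung, & Shum, 2014) and through dynamic programming and decomposition (Allouche et al., 2016). It makes the individual minimizations efficient, whereas our concern is how many are needed. Montalbano, de Givry, and Katsirelos (2025) enforce a relaxation of VAC on linear constraints.

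Maximizing $W_\varnothing$ over rational shifts is a known linear program, whose optima are VAC (Werner, 2007; Cooper et al., 2010). Werner (2010) applies it to global constraints. That part of Theorem 3 is theirs, combined with Theorems 1 and 2. An optimum need not be FDGAC\*, and we add the directional supports and the pruning. In Section 5 we use the state equation and place invariants of Petri nets (Murata, 1989). Other PLS-hard problems with lexicographic objectives are given by Scheder and Tantow (2025).

## 4. Polynomial Enforcement for Global Cost Functions

We treat simultaneous rational shifts first, and integer moves second.

### 4.1 Enforcing EDGAC\* by Rational Shifts

For a shift with resulting costs $W'$, let
$$\Phi=\Big(W'_\varnothing,\ \sum_vW'_1(v),\ \dots,\ \sum_vW'_n(v)\Big).$$
Let $Q$ be the polyhedron of valid shifts of the input, restricted to the current domains, that satisfy the *caps* $W'_\varnothing+W'_i(v)\le\top$ for all $i,v$.

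> **Procedure** `enforceEDGAC*()`
> 1. Delete every value with $W_\varnothing+W_i(v)\ge\top$.
> 2. If a domain is empty, report infeasibility.
> 3. Find a point of $Q$ that maximizes $\Phi$ lexicographically.
> 4. If the cap of some value is tight, delete that value, discard the shift and go to step 2. Otherwise apply the shift.

**Algorithm 1:** Enforcing EDGAC\*

**Theorem 3** *If all functions in $\mathcal C^+$ are tractable projection-safe, Algorithm 1 enforces EDGAC\*, VAC and OSAC together in polynomial time, by deletions and one rational shift. If they all satisfy $\mathcal{FB}$, the number of arithmetic operations is polynomial in $n$, $d$, $m$ and the encoding length of the networks without their weights.*

**Proof:** After step 1, $Q$ contains the zero shift, and $\Phi$ is bounded on $Q$. A value with a tight cap is infeasible. So the deletions are sound and step 3 runs at most $nd+1$ times.

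Suppose a shift is applied. No cap is tight, so it maximizes $\Phi$ lexicographically among *all* valid shifts: a short step towards a better one would stay in $Q$. In particular the result is OSAC.

For VAC we use the standard duality argument. The shift maximizes $\sum_iz_i$ subject to $W'_S\ge0$ and $W'_i\ge0$. Hence there are multipliers $\mu_S(\ell)\ge0$ and $\mu_i(v)\ge0$, positive only where the new cost is zero, with
$$\sum_v\mu_i(v)=1,\qquad \sum_{\ell:\,\ell[x_i]=v}\mu_S(\ell)=\mu_i(v)\quad(x_i\in S).$$
The sets $Z_i=\{v\mid\mu_i(v)>0\}$ witness VAC. As the caps are strict, NC\* and EGAC\* follow.

Suppose $v\in D(x_i)$ has no directional support in $W'_S$. With $U=\{x_j\in S\mid j>i\}$, this means
$$\alpha=\min_{\ell[x_i]=v}\Big(W'_S(\ell)+\sum_{x_j\in U}W'_j(\ell[x_j])\Big)>0 .$$
Extend all unary costs of $U$ into $W'_S$ and project $\min\{\alpha,1\}$ onto $v$. This increases $\sum_uW'_i(u)$ and leaves the earlier components of $\Phi$ unchanged, a contradiction. The result is therefore FDGAC\*, and hence EDGAC\*.

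Step 3 consists of $n+1$ linear programs, each with the preceding optima fixed. Every such optimum is the constant value of a component of $\Phi$ on a face of $Q$, so it has polynomial length. The inequalities $W'_S(\ell)\ge0$ are separated by one minimization of $W'_S$. Theorem 1 gives the first bound.

Now let $W_S$ satisfy $\mathcal{FB}$. Give capacity zero to the edges of deleted values, and write the flows as $\{f\mid Af=b,\ lo\le f\le up\}$. This polytope has integral vertices. Let $w^\delta$ be the shifted weights, which are affine in $\delta$. By duality, $W'_S\ge0$ holds iff there are $\pi$ and $\lambda,\kappa\ge0$ with
$$A^{T}\pi+\lambda-\kappa=w^\delta,\qquad b\cdot\pi+lo\cdot\lambda-up\cdot\kappa\ge0 .$$
This includes the case of no flow, in which the dual is unbounded. Thus $Q$ is a projection of an explicit polyhedron. Weights, unary costs, $W_\varnothing$, $\top$ and the fixed optima occur only in its right-hand side, so Theorem 2 applies. □

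A hypothesis like Definition 5 is unavoidable. Suppose $\mathcal C^+$ is a single function on all variables and the WCSP is FDGAC\*. Then a directional support of a zero-cost value of $x_1$ has total cost $W_\varnothing$. So enforcement minimizes that function plus the unary terms.

### 4.2 Enforcing Weak Existential Consistency by Integer Moves

In this subsection all costs are integers, and arbitrary cost-providing partitions are fixed. We assume $m_i\ge1$ for all $i$, since any other variable needs only NC\*.

**Definition 7** A WCSP is *weak ED₂GAC\** if it is GAC\* and weak EGAC\*, and every value has a directional support in every binary function involving its variable.

The main procedure, `settle()`, establishes all these conditions on one connected component, except the inequalities $W_\varnothing+W_i(v)<\top$. While describing it we let $m$ refer to the component. We also assume that every value has a finite-cost tuple in every function involving its variable.

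#### 4.2.1 Reserves and Rounds

We postpone unary projections. The actual unary cost of $v\in D(x_i)$ is stored as $W_i(v)+r_i$, with a *working cost* $W_i(v)\ge0$ and an integer *reserve* $r_i\ge0$. Reserves start at zero. The *bank* $\beta=\sum_ir_i$ is a lower bound on the cost of every assignment.

If $x_i,x_j\in S$ and $c\le r_i$, we can extend $c$ from every value of $x_i$ into $W_S$ and then project $c$ onto every value of $x_j$. This transfers $c$ from $r_i$ to $r_j$ and changes nothing else. Along a spanning tree, the bank can thus be redistributed at will in $O(md)$ moves. We omit these transfers when recording shifts of the working costs.

An index $(S,i,v)$ is *free* if $W_S$ is binary and $x_i$ is its later variable. All other indices are *charged*. Algorithm 2 is a pass of enforcement that extends very little on charged indices. Its second step is the directional sweep of Larrosa and Schiex (2003).

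> **Function** `round()`
> 1. For each $(S,i,v)$ in turn, project $\min\{W_S(\ell)\mid\ell[x_i]=v\}$.
> 2. For $j=n,\dots,1$ and each binary $W_{ij}$ with $i<j$, compute $p(a)=\min_b(W_{ij}(a,b)+W_j(b))$ and $q(b)=\max_a(p(a)-W_{ij}(a,b))$. Extend $q(b)$ from every $b$, then project $p(a)$ onto every $a$.
> 3. For each $i$, transfer $\min_vW_i(v)$ from $W_i$ to $r_i$.
> 4. If every variable has a value as in the definition of weak EGAC\*, for the working costs, *succeed*.
> 5. Take an $x_i$ with no such value. For all $S\ni x_i$ and $x_j\in B_{i,S}$, extend $1$ into $W_S$ from every $b$ with $W_j(b)>0$. For each $a$ with $W_i(a)=0$, project $1$ onto $a$ from a function in which $a$ had no $B_{i,S}$-support. Transfer $1$ from $W_i$ to $r_i$ and *fail*.

**Algorithm 2:** One round

**Lemma 1** *A round uses $O(md)$ integer moves and minimizations, keeps the working costs non-negative, and extends at most $1$ on each charged index. If it fails, the bank grows by at least $1$. If it succeeds, the working costs have all zero-cost values and supports required by Definition 7.*

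**Proof:** Step 1 creates all simple supports, since projections preserve the zeros of $W_S$.

In step 2, $q(b)\ge0$ because $b$ has a simple support, and $q(b)\le W_j(b)$ by the choice of $p$. The new entries $W_{ij}(a,b)+q(b)-p(a)$ are non-negative. The maximizer defining $q(b)$ is a simple support of $b$, and the minimizer defining $p(a)$ is a directional support of $a$. Through the rest of steps 2 and 3, $W_{ij}$ is unchanged and $W_j$ does not increase, so these supports survive.

In step 5 the sets $B_{i,S}$ are disjoint, so each value gives up at most one unit. Suppose $a$ had no $B_{i,S}$-support. By integrality, every tuple of $W_S$ containing $a$ costs at least $1$ after the extensions. The projections are therefore valid, and they leave $W_i\ge1$. □

The next lemma shows that free extensions need no capital.

**Lemma 2** *Let $(\gamma,0)$ be a valid integer shift of the actual costs whose charged entries are at least $-R$. If every actual unary cost of each $x_i$ is at least $Rm_i$, the shift can be performed by at most $md$ integer moves.*

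**Proof:** Apply one entry of $\gamma$ at a time, in this order:

1. all charged extensions;
2. all projections, except those from a binary function onto its earlier variable;
3. for $j=n,\dots,1$, the free extensions from $x_j$, and then the projections onto $x_i$ from the binary functions $W_{ij}$ with $i<j$.

Stage 1 is valid by hypothesis. We claim that afterwards each cost receives all its increases before any decrease.

A unary cost of $x_j$ increases only in stage 2 and in turns $j'>j$, and decreases only in turn $j$. An entry of a non-binary function only decreases. An entry $W_{ij}(a,b)$ increases only through an extension from $b$. In that case $W_{ij}$ projects nothing onto $b$, and its projection onto $a$ comes later.

So no cost falls below the smaller of its value after stage 1 and its final value. Both are non-negative. □

#### 4.2.2 Following a Linear Program

Suppose the bank holds $\beta_0\ge4m$, and call the current working costs the *base*. Consider the following program over rational $(\delta,z,\rho)$, where $W'$ denotes the base shifted by $(\delta,z)$:
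$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_iz_i-\rho/2\\ \text{subject to}\quad&W'_S\ge0,\quad W'_i\ge0,\quad \textstyle\sum_iz_i\le\top,\quad\rho\ge0,\\&\delta_{S,i,v}\ge-\rho\ \text{ on charged indices},\qquad z_i\ge-\rho\,m_i .\end{aligned}\tag{1}$$
Let $(\delta^*,z^*,\rho^*)$ be optimal and let $G=\sum_iz^*_i$. The zero point is feasible, so
$$\rho^*\le2G\le2\top.\tag{2}$$
The penalty on $\rho$ makes the gain proportional to the capital needed. For $0\le t\le1$, let $P(t)$ be the base shifted by
$$\delta(t)=\lfloor t\delta^*\rfloor,\qquad z_i(t)=\lfloor tz^*_i\rfloor-m_i ,$$
with bank $\beta(t)=\beta_0+\sum_iz_i(t)$.

**Lemma 3** *The state $P(1)$ can be reached from the base by $O(m^2d\log(\top+1))$ integer moves.*

**Proof:** By convexity, the shift $(t\delta^*,tz^*)$ leaves all $W_S$ and $W_i$ non-negative. Rounding $\delta$ down does not decrease any $W_S$. It takes at most $m_i$ from $W_i$, which the term $-m_i$ restores. So the working costs of $P(t)$ are non-negative. There are at most $m$ variables, hence
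$$\sum_iz_i(t)\ge tG-2m,\qquad\beta(t)\ge2m+tG.\tag{3}$$

To reach $P(0)$, redistribute the bank and transfer $m_i$ from each $r_i$ to $W_i$. From $P(t)$, put $R=\lfloor\beta(t)/m\rfloor$ and $t'=\min\{1,t+R/\rho^*\}$, with $t'=1$ if $\rho^*=0$. Then $(t'-t)\rho^*\le R$, and $R$ is an integer. The constraints of (1) therefore give
$$\gamma:=\delta(t')-\delta(t)\ge-R\ \text{ on charged indices},\qquad z_i(t')-z_i(t)\ge-Rm_i .$$
Redistribute the bank so that $r_i\ge Rm_i$ for all $i$. Applying $\gamma$ to the actual costs yields $P(t')$ with reserves $r_i+z_i(t')-z_i(t)\ge0$. By Lemma 2, this step takes $O(md)$ moves.

It remains to count the steps. By (2) and (3), $R\ge1+t\rho^*/(2m)$. So whenever $t'<1$,
$$t'\rho^*+2m\ \ge\ \Big(1+\frac1{2m}\Big)(t\rho^*+2m).$$
Since $\rho^*\le2\top$, there are $O(m\log(\top+1))$ steps. □

**Lemma 4** *Suppose that, starting from $P(1)$, $T$ consecutive rounds fail and leave the bank below $\top$. Then $T\le4m+2$.*

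**Proof:** Let $(\delta,z)$ be the total shift of the working costs from the base. By Lemma 1, its charged entries are at least $-\rho^*-1-T$. Rounds never decrease $z_i$, so $z_i\ge z_i(1)\ge-(\rho^*+2)m_i$. Also $\sum_iz_i<\top$. Hence $(\delta,z,\rho^*+T+2)$ is feasible for (1).

By (3) and Lemma 1, $\sum_iz_i\ge G-2m+T$. Optimality gives
$$G-2m+T-\tfrac12(\rho^*+T+2)\le G-\tfrac12\rho^*,$$
which is the claim. □

#### 4.2.3 The Enforcement Algorithm

> **Procedure** `settle()`
> 1. Run up to $4m$ rounds. As soon as one succeeds, go to step 4.
> 2. Solve (1) and move to $P(1)$.
> 3. Run rounds until one succeeds. If the bank reaches $\top$, report infeasibility.
> 4. Project all reserves to $W_\varnothing$.
>
> **Procedure** `enforceWeakED2GAC*()`
> 1. Repeatedly delete any value that has only forbidden tuples in some function. If a domain is empty, report infeasibility.
> 2. Run `settle()` on each connected component.
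> 3. Delete every value with $W_\varnothing+W_i(v)\ge\top$. If there was one, go to step 1.

**Algorithm 3:** Enforcing weak ED₂GAC\*

**Theorem 4** *Let the costs be integers and let all functions in $\mathcal C^+$ be tractable projection-safe. For any cost-providing partitions, Algorithm 3 enforces weak ED₂GAC\* in polynomial time. It uses $O(ndm)$ rounds and $O(nd^2m^2\log(\top+1))$ integer moves.*

**Proof:** If step 2 of `settle()` is reached, then $4m$ rounds have failed, so $\beta_0\ge4m$. By Lemmas 1, 3 and 4, settling all components takes $O(m)$ rounds and $O(m^2d\log(\top+1))$ moves. It establishes all required supports, because components interact only through $W_\varnothing$. If nothing is then deleted, NC\* holds as well. The outer loop runs at most $nd+1$ times.

The amount of a move is at most the largest finite cost, so a move at most doubles that cost. There are polynomially many moves, so all costs and accumulated shifts have polynomial length. The minimizations are then polynomial by Definition 5, and (1) is solved by Theorem 1. □

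**Corollary 1** *On binary WCSPs with integer costs, weak EDAC\* can be enforced by integer moves in time polynomial in the length of the input, with $\top$ in binary. The same holds for EDAC\* when no scope repeats. Both statements also hold in bounded arithmetic.*

**Proof:** Only the last sentence needs an argument. Whenever a move brings a cost to $\top$, forbid the tuple, delete the value or report infeasibility, according to the arity. Then restart from the current actual costs. Between restarts the two arithmetics agree, and there is at most one restart per table entry or value. □

## 5. An Inherent Limitation of FDGAC\*

We now show that the subscript in ED₂GAC\* cannot be raised to three. With ternary functions, simple supports can force cost onto a *later* variable, from which directional supports pull it forward again. This is enough to run a program.

### 5.1 From Petri Nets to WCSPs

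A *net* has a linearly ordered set of *places*, an initial marking $M_0$ with values in $\{0,1\}$, and *transitions* $t:I_t\to O_t$. The inputs $I_t$ and outputs $O_t$ are disjoint non-empty sets of places with $|I_t|+|O_t|\le3$. An *invariant* is a set $Y$ of places with $\sum_{p\in Y}M_0(p)=1$ and $|Y\cap I_t|=|Y\cap O_t|$ for all $t$.

**Definition 8** A net is *admissible* if the first place of every transition is an output and every place lies in an invariant. For a rational vector $y$ indexed by transitions, let
$$M_y(p)=M_0(p)+\sum_{t:\,p\in O_t}y_t-\sum_{t:\,p\in I_t}y_t .$$
The vector $y$ is *dead* if $M_y\ge0$ and every transition has an input $p$ with $M_y(p)=0$.

The marking $M_y$ sums to $1$ on every invariant. We call $p$ *marked* if $M_y(p)>0$.

The WCSP of an admissible net has $\top=2$, $W_\varnothing=0$, and a Boolean variable $x_p$ for each place, in the same order. Its unary costs are $W_p(0)=0$ and $W_p(1)=M_0(p)$. For each transition, a function $W_t$ gives cost $0$ to the tuples with
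$$\sum_{p\in I_t}x_p=\sum_{p\in O_t}x_p$$
and forbids the others. These functions are tables, so they satisfy $\mathcal{FB}$.

**Lemma 5** *The WCSP of an admissible net has the following properties.*

1. *No value is infeasible, and after any valid shift all finite costs are at most $1$.*
2. *Suppose a valid shift makes it FDGAC\*. Put $y_t=\delta_{t,q,1}-\delta_{t,q,0}$, where $q$ is the first place of $t$. Then $y$ is dead.*
3. *Some sequence of integer moves makes it EDGAC\*.*

**Proof:** The zero assignment costs $0$, and the indicator of an invariant costs $1$.

A non-zero allowed tuple of $W_t$ sets exactly one input and one output to $1$. Let $p$ be its place on the larger side of $t$, taking either side in case of a tie. The tuple is the only allowed one with $x_p=1$. It is therefore the restriction of the indicator of any invariant containing $p$. So every value and every allowed tuple occurs in an assignment of cost at most $1$, which proves (1).

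For (2), put $\gamma_{t,p}=\delta_{t,p,1}-\delta_{t,p,0}$. All costs used by the zero assignment remain $0$. Hence $W'_p(1)=M_0(p)+\sum_t\gamma_{t,p}$, and the allowed tuple with input $p$ and output $p'$ costs $-\gamma_{t,p}-\gamma_{t,p'}$. This tuple is the only possible support of one of its values, so its cost is $0$. Thus $\gamma_{t,\cdot}$ equals $y_t$ on outputs and $-y_t$ on inputs, and $W'_p(1)=M_y(p)\ge0$.

The directional support of $x_q=1$ in $W_t$ sets some input $p$ to $1$. As $p$ is later than $q$, we get $M_y(p)=0$. So $y$ is dead.

For (3), while all inputs of some transition are marked, extend $1$ from the value $1$ of each input and project $1$ onto the value $1$ of each output. The marking stays in $\{0,1\}$ and increases lexicographically, so the process stops. All allowed tuples then cost $0$.

The zero tuple supports the value $0$ for every $U$. The value $1$ of an input is directionally supported by pairing it with the first place. The value $1$ of an output is directionally supported by pairing it with an unmarked input. □

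### 5.2 An Adder

Fix $k\ge1$ and a finite set $A_0$ of positive integers. Let
$$A_{i+1}=\{\lfloor(\Delta+a)/2\rfloor\mid\Delta\in A_i,\ a\in\{0,1\}\}\setminus\{0\}.$$
Each element of $A_i$ is the floor or ceiling of $\Delta/2^i$ for some $\Delta\in A_0$, so $|A_i|\le2|A_0|$.

The adder has *bit places* $b_i^0,b_i^1$ for $0\le i<k$. Its *control places* are $s$, the places $c_{i,\Delta}$ for $0\le i\le k$, and the places $u_{i,\Delta,a}$ for $0\le i<k$, where $\Delta\in A_i$ and $a\in\{0,1\}$. Initially $s$ and all $b_i^0$ are marked. For $i<k$ and $\Delta+a=2\Delta'+a'$ with $a'\in\{0,1\}$, it has the transitions
$$\{c_{i,\Delta},\,b_i^a\}\to\{u_{i,\Delta,a}\},\qquad\{u_{i,\Delta,a}\}\to\{b_i^{a'},\,c_{i+1,\Delta'}\},$$
where $c_{i+1,0}$ stands for $s$. Each application adds a *driver* leading from $s$ to the places $c_{0,\Delta}$.

The order begins with the places $c_{k,\Delta}$. For $i=k-1,\dots,0$ it continues with

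1. the places $u_{i,\Delta,a}$ with $(\Delta,a)\ne(1,0)$;
2. $b_i^1$, followed by $u_{i,1,0}$ if that place exists;
3. the places $c_{i,\Delta}$.

The places of the driver come next, and $s$ and the $b_i^0$ come last. The first place of each adder transition is then an output. The control places will form one invariant. For each $i$, the places $b_i^0$, $b_i^1$ and all $u_{i,\Delta,a}$ will form another.

Give the adder places the weights
$$\omega(s)=0,\qquad\omega(b_i^a)=a2^i,\qquad\omega(c_{i,\Delta})=\Delta2^i,\qquad\omega(u_{i,\Delta,a})=(\Delta+a)2^i ,$$
and let $\omega(M)=\sum_p\omega(p)M(p)$ over these places. Then $\omega(M_0)=0$, and adder transitions preserve $\omega$.

If $y$ is dead, $M_y$ vanishes on every $u_{i,\Delta,a}$, since that place is the only input of a transition. One of $b_i^0,b_i^1$ is then marked, so
$$M_y(u_{i,\Delta,a})=M_y(c_{i,\Delta})=0\qquad(i<k).\tag{4}$$

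### 5.3 Exponentially Many Moves

**Theorem 5** *For each $k\ge1$ there is a WCSP with $5k+2$ Boolean variables, $4k+1$ hard constraints of arity at most three and $\top=2$, on which every sequence of moves reaching FDGAC\* has length at least $2^k$. This holds for integer or rational amounts, in ordinary or bounded arithmetic. No value is infeasible, and no two scopes share more than one variable.*

**Proof:** Take $A_0=\{1\}$, so that every $A_i=\{1\}$. Let the driver be the single transition $t_0:\{s\}\to\{c_{0,1}\}$. The net is admissible. The counts and the claim about scopes can be read off its transitions.

Suppose a sequence of moves reaches FDGAC\*, and apply Lemma 5(2) to its total shift. The vector $y$ is dead, so $M_y(s)=0$. By (4) and the control invariant, $M_y(c_{k,1})=1$. Only $t_0$ changes $\omega$, and it adds $1$. Therefore
$$y_{t_0}=\omega(M_y)\ge2^k .$$
A projection or extension changes a unary cost by its amount, which is thus at most $1$ by Lemma 5(1). So each move changes $y_{t_0}$ by at most $1$, and at least $2^k$ moves were made.

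Finite costs never reach $\top$, so the two arithmetics agree throughout. □

Hard tuples are not essential if $\top$ may be large. Give the forbidden tuples the finite cost $2^k$. After fewer than $2^k$ moves they still have positive cost, so they are not supports, and the same proof applies.

**Corollary 2** *Theorem 10 and Corollary 3 of Lee and Leung (2012) cannot both hold. Neither can their Theorem 14 and Corollary 4.*

**Proof:** Their Algorithms 5 and 7 use only moves and deletions of infeasible values. The two corollaries assert that the output is FDGAC\*. On the WCSPs of Theorem 5, the two theorems bound the running time by a polynomial in $k$. □

The gap lies in line 18 of their Algorithm 5. It restores simple supports by projecting onto later variables, which can destroy directional supports in other functions. Their results on projection-safety and GAC\* are unaffected, and the lower bounds computed by their procedures remain valid.

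### 5.4 Hardness of Simultaneous Integer Shifts

PLS is the class of polynomial local search problems. We reduce from the following problem, which is PLS-complete (Elsässer & Tscheuschner, 2011). The input is a graph of maximum degree five on a vertex set $V$, with non-negative integer edge weights. The task is to find $\lambda:V\to\{0,1\}$ whose cut weight $\mathrm{cut}(\lambda)$ is not increased by changing the side of any one vertex.

**Theorem 6** *Finding a valid integer shift that makes a WCSP FDGAC\*, or weak EDGAC\*, is PLS-hard. This holds for Boolean WCSPs with hard constraints of arity at most three and $\top=2$, in which such a shift exists and no value is infeasible.*

**Proof:** We build a driver that performs one improving step and hands twice its gain to the adder.

*Views and flips.* Let $N[v]$ consist of $v$ and its neighbors, listed as $v_0=v,v_1,\dots,v_g$. A *view* of $v$ is a map $\sigma:N[v]\to\{0,1\}$. It determines the change $\mathrm{gain}(\sigma)$ in cut weight when $v$ changes side.

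A *flip at $v$* is a sequence $(\sigma_0,\dots,\sigma_g)$ of views of $v_0,\dots,v_g$ that agree pairwise on common vertices and have $\mathrm{gain}(\sigma_0)>0$. There are at most $64^6|V|$ flips. Let $A_0$ consist of the numbers $2\,\mathrm{gain}(\sigma_0)$ over all flips. Take the least $k\ge1$ with $2^k$ greater than twice the total edge weight.

*The driver.* There is a place $(v,\sigma)$ for each view, and the all-zero views are marked initially. Each flip has a path of control places from $s$ to $c_{0,\,2\,\mathrm{gain}(\sigma_0)}$. Writing $h,h'$ for consecutive places of the path, its transitions are

- first the *reads* $\{h,(v_j,\sigma_j)\}\to\{h'\}$ for $j=0,\dots,g$;
- then the *writes* $\{h\}\to\{h',(v_j,\bar\sigma_j)\}$ for $j=0,\dots,g$, where $\bar\sigma_j$ is $\sigma_j$ with its value at $v$ complemented.

Flips at $v$ with a common prefix share the reads of that prefix and the places these lead to. Nothing else is shared apart from the endpoints. The *inner* places of the paths thus form a tree rooted at $s$.

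Order the inner places by decreasing depth, followed by the view places. For each vertex $w$, its view places and the inner places lying between a read and a write of $w$ form an invariant. So the net is admissible. By Lemma 5, it suffices to obtain a locally optimal cut from any dead integer vector.

*Claim. Let $y$ be an integer vector such that $M_y$ is non-negative and vanishes on the inner places. Then the marked views are the restrictions of one map $\lambda:V\to\{0,1\}$, and $\omega(M_y)=2\,\mathrm{cut}(\lambda)$.*

At each inner place, $y$ on the entering transition equals the sum of $y$ over the leaving transitions. So the driver part of $y$ is an integer combination of complete paths of flips.

For $v\in N[w]$, put $\pi_{w,v}(M)=\sum_\sigma\sigma(v)M(w,\sigma)$. The path of a flip at $v$ changes $\pi_{w,v}$ by the same amount for all $w\in N[v]$, and changes no other $\pi$. Hence $\pi_{w,v}(M_y)=\pi_{v,v}(M_y)$. By integrality and the invariants, each vertex has exactly one marked view. These views therefore agree with a single $\lambda$.

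Let $\theta(M)$ be the sum, over all views, of $M(w,\sigma)$ times the weight of the edges at $w$ that $\sigma$ cuts. The path of a flip adds $2\,\mathrm{gain}(\sigma_0)$ to both $\theta$ and $\omega$, and adder transitions change neither. Both start at zero, so $\omega(M_y)=\theta(M_y)=2\,\mathrm{cut}(\lambda)$. This proves the claim.

*Decoding.* Let $y$ be a dead integer vector. Exactly one control place is marked. It is not among the places in (4), and it is not the input of a write. It is not a place $c_{k,\Delta}$ either, since the claim would give $2\,\mathrm{cut}(\lambda)\ge2^k$.

Suppose it is the place reached by reading $(\sigma_0,\dots,\sigma_j)$ with $j<g$. Decrease $y$ by one on each of these reads. The new marking is non-negative, vanishes on the inner places and marks $\sigma_0,\dots,\sigma_j$. By the claim, its views come from one map $\lambda$. The restrictions of $\lambda$ form a flip extending $(\sigma_0,\dots,\sigma_j)$. Both inputs of the next read of that flip are marked in the original $M_y$, a contradiction.

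So $s$ is marked, and the claim yields a map $\lambda$. If some vertex had positive gain, the restrictions of $\lambda$ would form a flip whose first read has both inputs marked. Hence $\lambda$ is locally optimal. □

## 6. Conclusion and Remarks

We have made three contributions. First, for tractable projection-safe cost functions, simultaneous rational shifts enforce EDGAC\*, VAC and OSAC together in polynomial time. For $\mathcal{FB}$ functions, the bound on the number of operations does not depend on the costs.

Second, for the same class, integer moves enforce GAC\*, weak EGAC\* and the directional condition on binary functions in polynomial time. In particular, the dependence of EDAC\* enforcement on $\top$ drops from linear to polylogarithmic.

Third, the obstacle at higher arity is the directional condition combined with GAC\*. Theorem 3 cannot be achieved one move at a time. It cannot be achieved by integer shifts either, unless every problem in PLS is solvable in polynomial time.

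Two questions remain. Our algorithms solve linear programs and have not been tested experimentally, so a purely combinatorial version of Theorem 4 would be useful. We also do not know whether Theorem 6 persists when the shift may use denominators of polynomial magnitude.
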